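\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\homs}{\mathsf{homs}}
\newcommand{\Hom}{\mathsf{Hom}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Orb}{\mathsf{Orb}}
\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\cfi}{\mathsf{CFI}}
\newcommand{\wlmod}{\mathsf{mod}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pmat}{\mathsf{pm}}
\newcommand{\ord}{\operatorname{ord}_2}
\newcommand{\eqk}{\equiv_{k\mathrm{WL}}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Weisfeiler-Leman Modulus of Matchings,\\ Graphlets and Other Graph Motif Parameters}
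\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WL-dimension of a graph motif parameter is the least $k$ for which the $k$-dimensional Weisfeiler-Leman ($k$WL) test determines its value. We ask what the test knows about the value when $k$ is too small. We measure this by the \emph{$k$WL-modulus}, the largest integer modulo which all indistinguishable graphs have the same value. Our main result is that the $k$WL-modulus of the number of perfect matchings, and of the permanent, is exactly $2^{b(k)}$. Here, for $k\geq2$, the number $2b(k)$ is the order of a smallest cubic graph of treewidth greater than $k$. Thus $2$WL determines the permanent modulo $4$, $3$WL determines it modulo $16$, and $k$WL determines its last $\Theta(k)$ bits. Earlier work settled the modulus $2$ and showed that no fixed dimension suffices modulo an odd prime. The proof rests on a formula for the modulus of an arbitrary integer-valued labeled graph motif parameter, which extends the known characterization of the WL-dimension. We also use this formula to show that the number of $t$-graphlets has $k$WL-modulus $\lfloor (t-1)/(t-k-1)\rfloor!$ for every $k\leq t-2$.
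\end{abstract}

\section{Introduction}

\paragraph{Context.}
The Weisfeiler-Leman hierarchy is the standard measure of the expressive power of graph neural networks \citep{morris,xu}, and the ability to count patterns is a standard way to compare its levels. For \emph{graph motif parameters}, the finite linear combinations of homomorphism counts \citep{cdm}, this ability is well understood. \citet{lb} proved that the WL-dimension of a labeled graph motif parameter is the largest treewidth in its support. For subgraph counts in unlabeled graphs this is due to \citet{neuen}, following \citet{furer} and \citet{afkv}. Later work covers conjunctive queries \citep{ggr}, induced subgraphs with a given property \citep{cn}, and patterns that grow with the input graph \citep{dps}.

These results say when $k$WL fails to determine a count. They do not say how much of the count survives the failure, and it turns out that a good deal can. For instance, $2$WL cannot count cycles of length eight, but it does determine their number modulo $33$ (Example~\ref{ex:first}). For an integer-valued graph parameter $\Gamma$ we therefore define its \emph{$k$WL-modulus} as
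\[
\wlmod_k(\Gamma)\ :=\ \gcd\,\{\,\Gamma(G)-\Gamma(H)\ \mid\ G\eqk H\,\}.
\]
The test determines $\Gamma$ modulo $m$ exactly when $m$ divides $\wlmod_k(\Gamma)$, and the WL-dimension is the first $k$ with $\wlmod_k(\Gamma)=0$. Our question is what the moduli are before this point. We are not aware of earlier work that poses it. The closest results are the following.

\begin{itemize}
\item \emph{\underline{Perfect matchings and the WL test:}} The parity of the number of perfect matchings is that of the determinant of the adjacency matrix, so $2$WL determines it. For their lower bound on symmetric circuits for the permanent, \citet{dw} constructed, for every $k$, two $k$WL-indistinguishable bipartite graphs whose numbers of perfect matchings differ by a power of two. Hence no level of the hierarchy determines this number modulo an odd prime. This leaves the moduli $4,8,16,\dots$, for which, to our knowledge, no fixed level was known to suffice.

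\item \emph{\underline{Modular counting:}} \citet{valiant} showed that the permanent modulo $2^s$ can be computed in polynomial time for fixed $s$, and \citet{cx} proved hardness when $s$ is a parameter. \citet{cdh} extended the algorithm to patterns that are a few node deletions away from a matching. Valiant's algorithm uses Gaussian elimination, which the WL test cannot simulate in general, so it gives no bound on the modulus. \citet{fj} and \citet{lps} study graphs whose homomorphism counts agree modulo a prime. That weakens the test, whereas we keep the test and ask less of it.
\end{itemize}

Our contributions are as follows.

\begin{itemize}
\item We determine the modulus of the number of perfect matchings for every $k$ (Theorem~\ref{thm:match}). It is $2^{b(k)}$, where $b(k)$ is the minimum of $|E|-|V|$ over all connected graphs of treewidth greater than $k$. The same value holds for bipartite graphs, that is, for the permanent, and for matchings of any sufficiently large fixed size. We have $b(1)=0$, $b(2)=2$, $b(3)=4$, and $(3-o(1))k\leq b(k)\leq O(k)$. It follows that if deleting $r$ nodes from a pattern leaves maximum degree at most one, then dimension $4r+s+1$ suffices to count the pattern modulo $2^s$, however large it is (Corollary~\ref{cor:split}).

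\item We determine the modulus of the number of $t$-graphlets for all $k$ and $t$ (Theorem~\ref{thm:graphlets}). \citet{lb} showed that the exact count has WL-dimension $t-1$. Modulo a prime $p$ the dimension drops to $t-\lceil t/p\rceil$.

\item Both results use a formula for the modulus of every integer-valued labeled graph motif parameter (Theorem~\ref{thm:main}). Its proof shows that a congruence holds for all indistinguishable pairs once it holds for one explicit family of pairs (Proposition~\ref{prop:test}).
\end{itemize}

Several of our tools are borrowed. We count homomorphisms up to symmetry as in P\'olya theory. The explicit pairs are the graphs of \citet{cfi}, in the form used by \citet{furer} and \citet{roberson}, but over $\Z_q$. Choosing $q$ coprime to the modulus, so that one can average over the group, is familiar from \citet{bg} and \citet{dgp}. \citet{curticapean} uses such graphs to isolate one term of a motif parameter.

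The main body contains the statements and the shorter arguments. The remaining proofs are given in full in the appendix.

\section{Preliminaries}

\paragraph{Labeled graphs.}
As in \citet{lb}, graphs are finite, simple and undirected. Every node and every edge has one label from a finite alphabet, and homomorphisms preserve labels. A graph is \emph{plain} if both alphabets are singletons. The empty graph is allowed. We write $\Hom(F,G)$ for the set of homomorphisms from $F$ to $G$ and $\homs(F,G)$ for its size. We write $J\subseteq G$ if $J$ is a subgraph of $G$, and $\sqcup$ for disjoint union. The numbers of subgraphs and of induced subgraphs of $G$ isomorphic to $P$ are $\Sub_P(G)$ and $\Ind_P(G)$, and $\pmat(G)$ is the number of perfect matchings.

We use the following theorem of \citet{st} on the treewidth $\tw$. If $\tw(C)>k$, then $C$ has a \emph{haven} $\beta$. This is a map that assigns to every set $S$ of at most $k+1$ nodes a connected component $\beta(S)$ of $C-S$, such that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.

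\paragraph{Weisfeiler-Leman test.}
For $k\geq1$ we write $G\eqk H$ if the folklore $k$WL test does not distinguish $G$ and $H$. We only need that this is equivalent to each of the following statements.
\begin{itemize}
\item $\homs(F,G)=\homs(F,H)$ for all $F$ with $\tw(F)\leq k$ \citep{dvorak,dgr}. The labeled version is in \citet{lb}.
\item Duplicator wins the bijective game with $k+1$ pairs of pebbles \citep{cfi,hella}. In each round Spoiler lifts a pair, Duplicator names a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define an isomorphism between induced subgraphs.
\end{itemize}
In particular, $\eqk$ is compatible with disjoint unions.

\paragraph{Graph motif parameters.}
A \emph{labeled graph motif parameter} is a finite sum $\Gamma=\sum_F\mu_F\,\homs(F,\cdot)$ over pairwise non-isomorphic labeled graphs, with rational coefficients. Its \emph{support} is the set of $F$ with $\mu_F\neq0$. We call $\Gamma$ \emph{integral} if all its values are integers. Subgraph counts are integral, and they are motif parameters by the identity
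\begin{equation}\label{eq:sub}
\Sub_P\ =\ \frac1{|\Aut(P)|}\sum_{\tau}\ \prod_{B\in\tau}(-1)^{|B|-1}(|B|-1)!\ \cdot\ \homs(P/\tau,\cdot),
\end{equation}
where $\tau$ ranges over the partitions of $V(P)$ whose quotient has no loops and no conflicting labels \citep[see][]{cdm}. We use the convention $\gcd\emptyset=0$.

\section{Characterizing the WL-modulus of graph motif parameters}
\label{sec:general}

The coefficients $\mu_F$ of an integral parameter are usually fractions, so we cannot reduce them modulo $m$. We use a different expansion. The group $\Aut(F)$ acts on $\Hom(F,G)$ by composition. Let $\Orb_F(G)$ be the number of orbits.

\begin{lemma}\label{lem:basis}
Every integral labeled graph motif parameter has unique finite expansions
\[
\Gamma\ =\ \sum_F a_F\,\Sub_F\ =\ \sum_F\nu_F\,\Orb_F,
\]
and all $a_F$ and $\nu_F$ are integers. If one expansion involves only graphs with at most $t$ nodes, then so does the other, and $a_F=\nu_F$ for every $F$ with exactly $t$ nodes.
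\end{lemma}
\begin{proof}
Sorting homomorphisms by their image writes $\homs(F,\cdot)$ as a combination of subgraph counts. So the first expansion exists over $\mathbb{Q}$. Since $\Gamma(F)=a_F+\sum_{J\subsetneq F}a_J$, induction shows that the $a_F$ are unique and integral.

Now sort the orbits by their image. The orbits of injective homomorphisms correspond to the copies of $F$. Hence $\Orb_F$ is $\Sub_F$ plus an integer combination of counts $\Sub_J$ with $|V(J)|<|V(F)|$. This unitriangular system is invertible over $\Z$, which gives the remaining claims.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma=\sum_F\nu_F\,\Orb_F$ be an integral labeled graph motif parameter and let $k\geq1$. Then
\[
\wlmod_k(\Gamma)\ =\ \gcd\,\{\,\nu_F\ \mid\ \tw(F)>k\,\}.
\]
\end{theorem}

We give two quick applications before the proof.

\begin{example}\label{ex:first}
Let $P$ be a plain graph on $t\geq3$ nodes. By inclusion-exclusion, $\Ind_P=\sum_F\pm\Sub_P(F)\,\Sub_F$, where $F$ ranges over the graphs on $t$ nodes. The only graph with at most $t$ nodes and treewidth above $t-2$ is $K_t$. Therefore
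\[
\wlmod_{t-2}(\Ind_P)\ =\ \Sub_P(K_t)\ =\ t!/|\Aut(P)|.
\]

Next consider the cycle $C_8$. A quotient of treewidth above two contains a subdivision of $K_4$, and each of the four branch nodes is a block with at least two elements. So the quotient is $K_4$, and all blocks are pairs. Inclusion-exclusion over the subgraphs of $K_4$ with $6,5,\dots,1$ edges shows that
\[
6564-11340+7728-2808+396-12\ =\ 528
\]
closed walks of length eight use every edge of $K_4$. There are thus $528/24=22$ such partitions. Their contribution to \eqref{eq:sub} is $\frac{22}{16}\homs(K_4,\cdot)=33\,\Orb_{K_4}$, and $2$WL determines all other terms. Hence $\wlmod_2(\Sub_{C_8})=33$. \qed
\end{example}

The proof of Theorem~\ref{thm:main} needs two lemmas, both proved in Appendix~\ref{app:general}. The first says that passing from homomorphisms to orbits does not increase the dimension.

\begin{lemma}\label{lem:orb}
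The function $\Orb_F$ is a labeled graph motif parameter, and every graph in its support has treewidth at most $\tw(F)$.
\end{lemma}

The second supplies indistinguishable pairs. Let $q\geq2$, let $C$ be a connected labeled graph with at least one edge, and fix an orientation of $C$. Let $I(v)$ be the set of edges at $v$. For $c\in\Z_q^{I(v)}$, let $\partial_vc$ be the sum of $c$ over the outgoing edges minus its sum over the incoming edges. For $a\in\Z_q^{E(C)}$, put $\partial_va=\partial_v(a|_{I(v)})$ and $\partial a=(\partial_va)_{v\in V(C)}$.

For $r\in\Z_q^{V(C)}$ we define a graph $X_r$. Its nodes are the pairs $(v,c)$ with $c\in\Z_q^{I(v)}$ and $\partial_vc=r_v$. Nodes $(u,c)$ and $(v,c')$ are adjacent if $e=uv$ is an edge of $C$ and $c_e=c'_e$. Every node and edge of $X_r$ lies \emph{above} a node or edge of $C$ and inherits its label. A map is \emph{fibered} if it sends nodes above $v$ to nodes above $v$, for every $v$. Let $\delta_w$ be the unit vector at a fixed node $w$, and put
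\[
\cfi_q(C)=X_0,\qquad \cfi_q^\times(C)=X_{\delta_w}.
\]

\begin{lemma}\label{lem:cfi}
The graphs $X_r$ have the following properties.
\begin{enumerate}
\item[(a)] The equation $\partial a=r$ has $q^{|E(C)|-|V(C)|+1}$ solutions if $\sum_vr_v=0$, and none otherwise.
\item[(b)] If $\sum_vr_v=\sum_vr'_v$, then there is a fibered isomorphism from $X_r$ to $X_{r'}$.
\item[(c)] After deleting the edges above any one edge of $C$, there is a fibered isomorphism from $\cfi_q(C)$ to $\cfi^\times_q(C)$.
\item[(d)] If $\tw(C)>k$, then $\cfi_q(C)\eqk\cfi_q^\times(C)$, and Duplicator wins using only fibered bijections.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main} is the equivalence of (1) and (3) below, taken over all $m$. We will use (2) again for matchings.

\begin{proposition}\label{prop:test}
Let $\Gamma=\sum_F\nu_F\,\Orb_F$ be integral, let $k,m\geq1$, and let $q\geq2$ be coprime to $m$. The following are equivalent.
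\begin{enumerate}
\item[(1)] $\Gamma(G)\equiv\Gamma(H)\pmod m$ whenever $G\eqk H$.
\item[(2)] $\Gamma(\cfi_q(C)\sqcup Y)\equiv\Gamma(\cfi_q^\times(C)\sqcup Y)\pmod m$ for every connected $C$ with $\tw(C)>k$ and every $Y$.
\item[(3)] $m$ divides $\nu_F$ whenever $\tw(F)>k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:orb} gives $(3)\Rightarrow(1)$, and Lemma~\ref{lem:cfi}(d) gives $(1)\Rightarrow(2)$.

Suppose that (2) holds and (3) fails. Remove from $\Gamma$ all terms with $\tw(F)\leq k$ or $m\mid\nu_F$. By the two implications just shown, (2) still holds. Choose a remaining graph $F$ with the largest number $t$ of nodes. Write $F=C\sqcup Y$, where $C$ is connected and $\tw(C)>k$. By Lemma~\ref{lem:basis} we have $\Gamma(G)=\sum_{J\subseteq G}a_J$, where $a_F=\nu_F$, and $a_J=0$ if $J$ has more than $t$ nodes. For $Y'\subseteq Y$ put
\[
D(Y')\ =\ \sum_{J\subseteq\cfi_q(C)}a_{J\sqcup Y'}\ -\sum_{J\subseteq\cfi^\times_q(C)}a_{J\sqcup Y'}.
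\]
Condition (2) says that $m$ divides $\sum_{Y'\subseteq Y''}D(Y')$ for every $Y''\subseteq Y$. By induction on $Y''$, it follows that $m$ divides $D(Y)$.

We compute $D(Y)$ by grouping the subgraphs $J$ according to the set of edges of $C$ above which they have an edge. If this set is not all of $E(C)$, the contributions to the two sums cancel by Lemma~\ref{lem:cfi}(c). Otherwise $J$ has a node above every node of $C$. It can then contribute only if it has exactly one above each, since $J\sqcup Y$ must have at most $t$ nodes. Such subgraphs of $X_r$ are copies of $C$, and they correspond to the solutions of $\partial a=r$. By Lemma~\ref{lem:cfi}(a),
\[
D(Y)\ =\ \nu_F\cdot q^{|E(C)|-|V(C)|+1}.
\]
As $q$ is coprime to $m$, we obtain $m\mid\nu_F$, a contradiction.
\end{proof}

When the modulus is $0$, Theorem~\ref{thm:main} and Lemma~\ref{lem:orb} show that the support of $\Gamma$ has treewidth at most $k$. After clearing denominators, this recovers the characterization of \citet{lb}. The theorem also shows that for connected patterns of high treewidth, the differences of orbit counts obey no constraint at all.

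\begin{corollary}
Let $F_1,\dots,F_\ell$ be pairwise non-isomorphic connected labeled graphs of treewidth greater than $k$. For every $d\in\Z^\ell$ there are $G\eqk H$ with $\Orb_{F_i}(G)-\Orb_{F_i}(H)=d_i$ for all $i$.
\end{corollary}
\begin{proof}
Each $\Orb_{F_i}$ is additive under disjoint unions, and we may exchange $G$ and $H$. So the attainable vectors form a subgroup of $\Z^\ell$. If the subgroup were proper, then for some prime $p$ a nonzero linear form $\Z^\ell\to\Z_p$ would vanish on it. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Determining the WL-modulus for counting graphlets}

Let $\Ind^{\mathsf C}_t(G)$ be the number of \emph{$t$-graphlets} of a plain graph $G$, that is, of connected induced subgraphs on $t$ nodes. Building on \citet{rs}, \citet{lb} show that its WL-dimension is $t-1$. Their argument uses that a certain Euler characteristic equals $\pm(t-1)!$ and so is nonzero. This number is the modulus one level below, and all lower levels have factorial moduli too.

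\begin{theorem}\label{thm:graphlets}
For $1\leq k\leq t-2$ we have
\[
\wlmod_k(\Ind^{\mathsf C}_t)\ =\ \left\lfloor\frac{t-1}{t-k-1}\right\rfloor!\,.
\]
\end{theorem}
\begin{proof}
Let $j=\lfloor(t-1)/(t-k-1)\rfloor$, so that $j(t-k-1)<t\leq(j+1)(t-k-1)$. M\"obius inversion over edge sets gives $\Ind^{\mathsf C}_t=\sum_Fa_F\,\Sub_F$, where $F$ ranges over the graphs on $t$ nodes and
\[
a_F\ =\sum_{\substack{A\subseteq E(F)\\ (V(F),A)\text{ connected}}}(-1)^{|E(F)|-|A|}.
\]
Let $S_i(F)$ be the number of partitions of $V(F)$ into $i$ nonempty independent sets, and let $\gamma(A)$ be the number of components of $(V(F),A)$. The chromatic polynomial of $F$ has the two classical expansions
\[
\sum_{A\subseteq E(F)}(-1)^{|A|}x^{\gamma(A)}\ =\ \sum_{i=1}^tS_i(F)\,x(x-1)\cdots(x-i+1).
\]
Comparing the coefficients of $x$ yields
\begin{equation}\label{eq:chrom}
a_F\ =\ \pm\sum_{i=1}^t(-1)^{i-1}(i-1)!\,S_i(F).
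\end{equation}

If $F$ is not $j$-colorable, then $j!$ divides $a_F$ by \eqref{eq:chrom}. If $F$ is $j$-colorable, then it has an independent set of size at least $t-k$, and so a vertex cover of size at most $k$. Every quotient of $F$ then has such a cover too, and hence treewidth at most $k$. By \eqref{eq:sub}, the $k$WL test determines $\Sub_F$. Thus $j!$ divides $m:=\wlmod_k(\Ind_t^{\mathsf C})$.

Conversely, for $j<i\leq t$ let $T_i$ be the balanced complete $i$-partite graph on $t$ nodes. Its parts have at most $t-k-1$ nodes. So its minimum degree, and hence its treewidth, is at least $k+1$. By Lemma~\ref{lem:basis} and Theorem~\ref{thm:main}, $m$ divides $a_{T_i}$. We have $S_i(T_i)=1$, and $S_{i'}(T_i)=0$ for $i'<i$. Downward induction from $i=t$ in \eqref{eq:chrom} now shows that $m$ divides $(i-1)!$. For $i=j+1$ this gives $m\mid j!$.
\end{proof}

A prime $p$ divides $j!$ exactly when $p(t-k-1)<t$. So for $t\geq2$, the least dimension that determines the number of $t$-graphlets modulo $p$ is $t-\lceil t/p\rceil$.

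\section{Determining the WL-modulus for counting matchings}
\label{sec:match}

We now turn to our main result. The \emph{excess} of a graph $C$ is $|E(C)|-|V(C)|$. Define
\[
b(k)\ :=\ \min\,\{\,|E(C)|-|V(C)|\ \mid\ C\text{ is connected and }\tw(C)>k\,\}.
\]
Clearly $b(1)=0$. For $k\geq2$, the number $2b(k)$ is the least order of a cubic graph of treewidth greater than $k$ (Lemma~\ref{lem:cubic}). The cubic graphs on at most six nodes have treewidth three, and the Wagner graph on eight nodes has treewidth four. So $b(2)=2$ and $b(3)=4$. Cubic graphs on $n$ nodes have treewidth at most $(1/6+o(1))n$ \citep{fh}, and cubic expanders have treewidth $\Omega(n)$ \citep{gm}. Hence $(3-o(1))k\leq b(k)\leq O(k)$.

A \emph{labeled matching} is a labeled graph in which every node has degree one.

\begin{theorem}\label{thm:match}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] For every labeled matching $P$, the number $2^{b(k)}$ divides $\wlmod_k(\Sub_P)$.
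\item[(b)] We have $\wlmod_k(\pmat)=2^{b(k)}$. This remains true if only bipartite graphs are compared.
\item[(c)] If $P$ is a plain matching with at least $26\,b(k)+8$ edges, then $\wlmod_k(\Sub_P)=2^{b(k)}$.
\end{enumerate}
\end{theorem}

So the permanent of a $0/1$ matrix, viewed as a bipartite graph, has WL-dimension two modulo $2$ and modulo $4$. For $s\geq3$, its WL-dimension modulo $2^s$ is the largest treewidth of a cubic graph on at most $2s-2$ nodes. By treating entries as edge labels, part (a) also covers permanents and hafnians of integer matrices.

We do not compute the coefficients $\nu_F$ for matchings. Proposition~\ref{prop:test} lets us study the graphs $\cfi_3(C)$ instead. Such graphs are normally used to show that the test fails, but here they show that it succeeds. The next two lemmas are proved in Appendix~\ref{app:match}.

\begin{lemma}\label{lem:upper}
Let $C$ be a connected labeled graph of excess $b\geq0$, and let $n\in\mathbb{N}^{E(C)}$. Count the matchings that have exactly $n_e$ edges above each edge $e$ of $C$. The counts in $\cfi_3(C)$ and $\cfi_3^\times(C)$ are congruent modulo $2^b$.
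\end{lemma}
\begin{proof}[Proof Sketch]
The count is a multilinear expression in one polynomial for each node $v$ of $C$. The difference of the two counts depends only on the part of each polynomial that varies with $r_v$. We introduce a $2$-adic weight with half-integer values, and show that at a node of degree $d$ this part has weight at least $(d-2)/2$. These bounds add up to the excess.
\end{proof}

\begin{lemma}\label{lem:lower}
For $k\geq1$ and $q\in\{2,3\}$ there are plain bipartite graphs $Z\eqk Z^\times$, each with at most $52\,b(k)+16$ nodes, such that
\[
|\pmat(Z)-\pmat(Z^\times)|\ =\ 2^{b(k)}\,q^{\,b(k)+1}.
\]
\end{lemma}

The case $q=2$ gives a power of two, as does the construction of \citet{dw}. The case $q=3$ is what determines the exponent.

\begin{proof}[Proof of Theorem~\ref{thm:match}]
For (a) we verify condition (2) of Proposition~\ref{prop:test} with $q=3$ and $m=2^{b(k)}$. Let $C$ be connected with $\tw(C)>k$, so its excess is at least $b(k)$. The isomorphism type of a labeled matching in $X_r$ is determined by its numbers $n_e$. Hence $\Sub_P(X_r\sqcup Y)$ is an integer combination of the counts in Lemma~\ref{lem:upper}, with coefficients that do not depend on $r$. That lemma gives (2).

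Indistinguishable graphs have the same number of nodes, so (a) shows that $2^{b(k)}$ divides $\wlmod_k(\pmat)$. The two differences in Lemma~\ref{lem:lower} have greatest common divisor $2^{b(k)}$, which proves (b). For (c), note that the graphs in Lemma~\ref{lem:lower} have even order, and add isolated edges until they have as many nodes as $P$.
\end{proof}

The congruences extend to the patterns for which \citet{cdh} gave polynomial time algorithms modulo powers of two. The proof, in Appendix~\ref{app:split}, follows their idea of fixing the image of the deleted nodes.

\begin{corollary}\label{cor:split}
Let $P$ be a labeled graph from which $r$ nodes can be deleted so that the rest has maximum degree at most one. Then the $(4r+s+1)$WL test determines $\Sub_P$ modulo $2^s$.
\end{corollary}

\section{Conclusions and Limitations}

Below the WL-dimension of a motif count, the test still determines the count modulo an integer that can be read off from its expansion in orbit counts. For graphlets this integer is a factorial. For large matchings and the permanent it is a power of two, whose exponent is given by the smallest cubic graph of treewidth greater than $k$.

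Our results concern the information contained in the stable coloring. They do not give an efficient way to extract the residue from it. In particular, we have not shown that the permanent modulo $2^s$ is definable in fixed-point logic with counting, or that a small neural network can compute it. The function $b(k)$ is computable, but we know its growth only up to a constant factor. Finally, we do not know whether Corollary~\ref{cor:split} has a converse, that is, whether every class of plain patterns that can be counted modulo $2$ in bounded dimension is within boundedly many deletions of maximum degree one.

\appendix

\section{Technical Details for Section~\ref{sec:general}}
\label{app:general}

\subsection{Proof of Lemma~\ref{lem:orb}}

A homomorphism is fixed by $g\in\Aut(F)$ exactly when it is constant on the cycles of $g$. Let $F/g$ be the quotient by these cycles. If the quotient has a loop or conflicting labels, then no homomorphism is fixed. Burnside's lemma gives
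\[
\Orb_F\ =\ \frac1{|\Aut(F)|}\sum_g\homs(F/g,\cdot),
\]
where the sum is over the remaining $g$. It suffices to show that $\tw(F/g)\leq\tw(F)$ for these.

Let $\pi\colon F\to F/g$ be the projection. Every edge at $\pi(u)$ lifts to an edge at $u$: take any preimage and apply a suitable power of $g$. So every path starting at $\pi(u)$ lifts to a path starting at $u$. Such maps are called locally surjective, and their relation to treewidth is studied by \citet{chaplick}. We give the argument we need in full.

Let $(T,\alpha)$ be a tree decomposition of $F$ of width $k$. Suppose that $\tw(F/g)>k$, and let $\beta$ be a haven in $F/g$. Call a pair $(x,u)\in V(T)\times V(F)$ \emph{good} if $\pi(u)\in\beta(\pi(\alpha(x)))$. Good pairs exist, since $\pi$ is surjective. In a good pair we have $u\notin\alpha(x)$, so there is a unique neighbor $x'$ of $x$ in the direction of the bags that contain $u$.

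Let $S=\alpha(x)\cap\alpha(x')$. The component $\beta(\pi(S))$ contains both $\pi(u)$ and $\beta(\pi(\alpha(x')))$. Join them by a path in this component, and lift the path starting at $u$. The lift avoids $S$ and ends in a node $u'$ such that $(x',u')$ is good. The set $S$ separates the two sides of the tree edge $xx'$, so all bags containing $u'$ lie on the side of $x'$. The next step, taken from $(x',u')$, therefore does not return to $x$. Repeating gives an infinite non-backtracking walk in the finite tree $T$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:cfi}}

These are the standard arguments for such graphs, carried out over $\Z_q$.

(a) We always have $\sum_v\partial_va=0$. If $\sum_vr_v=0$, choose $a$ freely outside a spanning tree. Its values on the tree are then uniquely determined, working inwards from the leaves.

(b) The translation $\tau_a(v,c)=(v,c+a|_{I(v)})$ is a fibered isomorphism from $X_r$ to $X_{r+\partial a}$. By (a) we can choose $a$ with $\partial a=r'-r$.

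(c) Let $e$ be the given edge and $u$ its tail. By (b) we may replace $\cfi_q^\times(C)$ with $X_{\delta_u}$. Add $1$ to the $e$-coordinate of every node above $u$, and fix all other nodes. This is a bijection from $X_0$ to $X_{\delta_u}$, and it affects adjacency only above $e$.

(d) Let $\beta$ be a haven in $C$, and let $S$ be the set of nodes of $C$ below the current pebbles. Duplicator maintains a node $u\in\beta(S)$ and a vector $a$ with $\partial a=\delta_w-\delta_u$, such that every pebble pair has the form $(x,\tau_a(x))$. This is possible initially by (a). It guarantees that the pebbles define an isomorphism of induced subgraphs.

After Spoiler lifts a pair we have $|S|\leq k$, and still $u\in\beta(S)$. For each $v\in V(C)$ choose a path inside $\beta(S)$ from $u$ to a node $u_v\in\beta(S\cup\{v\})$. Change $a$ by $\pm1$ along this path to obtain $a^v$ with $\partial a^v=\delta_w-\delta_{u_v}$. The path avoids $S$, so $\tau_{a^v}$ agrees with $\tau_a$ on all pebbled nodes. Since $u_v\neq v$, the map $\tau_{a^v}$ sends the nodes of $X_0$ above $v$ bijectively to the nodes of $X_{\delta_w}$ above $v$. Duplicator plays the union of these bijections. If Spoiler places the pair above $v$, she continues with $u_v$ and $a^v$. \qed

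\section{Technical Details for Section~\ref{sec:match}}
\label{app:match}

Fix a connected graph $C=(V,E)$ and $q\geq2$. We use variables $y_e$ and $z_{e,i}$ for $e\in E$ and $i\in\Z_q$. For an exponent vector $m$, let $|m|$ be the sum of its entries and $m!$ the product of their factorials.

Suppose that for each $v\in V$ we are given a polynomial $f_v$ in the variables $z_{e,i}$ with $e\in I(v)$. Define
\begin{equation}\label{eq:bracket}
\big\langle(f_v)_v\big\rangle\ :=\sum_{m\in\mathbb{N}^{E\times\Z_q}}m!\ \prod_{e,i}y_e^{m_{e,i}}\ \prod_{v\in V}[z^{m|_v}]f_v,
\end{equation}
where $m|_v$ is the restriction of $m$ to $I(v)\times\Z_q$, and $[z^{m|_v}]f_v$ is the corresponding coefficient of $f_v$. This expression is linear in each $f_v$. Both proofs use the following observation to discard the terms that are common to the two graphs.

\begin{lemma}\label{lem:center}
Let $\Lambda$ be a $\mathbb{Q}$-multilinear map with one argument for each $v\in V$. Let arguments $f_{v,\rho}$ be given for $v\in V$ and $\rho\in\Z_q$, and suppose that $W(r):=\Lambda((f_{v,r_v})_v)$ depends only on $\sum_vr_v$. Put
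\[
g_{v,\rho}\ =\ f_{v,\rho}-\frac1q\sum_{\rho'\in\Z_q}f_{v,\rho'}.
\]
Then $\Lambda((g_{v,r_v})_v)=W(r)-\overline W$, where $\overline W$ is the average of $W$ over all $r$.
\end{lemma}
\begin{proof}
Expand by multilinearity, and let $S$ be the set of nodes at which the average is taken. The term with $S=\emptyset$ is $W(r)$. If $S\neq\emptyset$, then averaging over the coordinates in $S$ makes $\sum_vr_v$ uniform, so the term is $(-1)^{|S|}\overline W$. These signs add up to $-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

Write $\ord$ for the $2$-adic valuation. For a power series $f=\sum_mf_mz^m$ whose coefficients are rationals with odd denominators, define its weight as
\[
\val(f)\ :=\ \min_m\ \Big(\ord(f_m)+\tfrac12\ord(m!)\Big).
\]
We have $\val(f)\geq0$ and $\val(f+g)\geq\min\{\val(f),\val(g)\}$. Since $m!\,m'!$ divides $(m+m')!$, we also have $\val(fg)\geq\val(f)+\val(g)$. Every edge of $C$ has two ends, so in \eqref{eq:bracket} we have $\ord(m!)=\sum_v\frac12\ord((m|_v)!)$. Consequently,
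\begin{equation}\label{eq:val}
\text{every coefficient of }\big\langle(f_v)_v\big\rangle\text{ has $2$-adic valuation at least }\sum_{v}\val(f_v).
\end{equation}

As in a cluster expansion, we factor $1+z_1+\dots+z_d$ according to the set of variables involved. Let
\[
\varphi_d(z_1,\dots,z_d)\ :=\ \prod_{T\subseteq\{1,\dots,d\}}\Big(1+\sum_{i\in T}z_i\Big)^{(-1)^{d-|T|}}.
\]
This is a symmetric power series with integer coefficients and constant term $1$. By M\"obius inversion,
\begin{equation}\label{eq:factor}
1+z_1+\dots+z_d\ =\ \prod_{T\subseteq\{1,\dots,d\}}\varphi_{|T|}\big((z_i)_{i\in T}\big).
\end{equation}

\begin{lemma}\label{lem:phi}
For every $d\geq1$ we have $\val(\varphi_d-1)\geq(d-2)/2$.
\end{lemma}
\begin{proof}
Take logarithms in the definition of $\varphi_d$. The alternating sum over $T$ keeps exactly those monomials of $\log(1+z_1+\dots+z_d)$ that contain every variable:
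\[
\log\varphi_d\ =\sum_{m_1,\dots,m_d\geq1}(-1)^{|m|-1}\,\frac{(|m|-1)!}{m!}\,z^m.
\]
So every monomial $z^m$ of $\varphi_d-1$ contains every variable. Let $j$ be the number of its exponents that equal $1$. The other exponents are at least $2$, so $\frac12\ord(m!)\geq(d-j)/2$. If $j=0$ we are done, because the coefficient is an integer.

If $j\geq1$, then $z^m$ does not occur in $(\log\varphi_d)^i$ for any $i\geq2$. Its coefficient in $\varphi_d=\exp(\log\varphi_d)$ is therefore
\[
\pm\frac{(|m|-1)!}{m!}\ =\ \pm(j-1)!\cdot\frac{(|m|-1)!}{(j-1)!\,\prod_{i:\,m_i\geq2}m_i!}.
\]
The last fraction is a multinomial coefficient, and $\ord((j-1)!)\geq\lfloor(j-1)/2\rfloor\geq(j-2)/2$. Adding $(d-j)/2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $q=3$. Let $W(r)$ be the generating polynomial of the matchings of $X_r$, where an edge above $e$ is marked by $y_e$. By Lemma~\ref{lem:cfi}(b), it depends only on $\sum_vr_v$.

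The edges above $e$ form $q$ disjoint complete bipartite graphs, one for each value $i$ of the $e$-coordinate. A matching can thus be specified in two steps. First, every node $(v,c)$ either stays unmatched or picks an edge $e\in I(v)$. For each pair $(e,i)$, the two sides of its complete bipartite graph must contain the same number $m_{e,i}$ of nodes that pick $e$. Second, these nodes are paired up in one of $m_{e,i}!$ ways. Hence
\[
W(r)=\big\langle(f_{v,r_v})_v\big\rangle,\qquad\text{where}\qquad f_{v,\rho}=\prod_{c:\ \partial_vc=\rho}\Big(1+\sum_{e\in I(v)}z_{e,c_e}\Big).
\]

Let $v$ have degree $d$, and apply \eqref{eq:factor} to every factor of $f_{v,\rho}$. An assignment on a proper subset $T\subsetneq I(v)$ has exactly $q^{d-|T|-1}$ extensions $c$ with $\partial_vc=\rho$, whatever $\rho$ is. So the factors that belong to proper subsets multiply to an integer power series $h_v$ that does not depend on $\rho$, and
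\[
f_{v,\rho}\ =\ h_v\cdot\prod_{c:\ \partial_vc=\rho}\varphi_d\big((z_{e,c_e})_{e\in I(v)}\big).
\]
Thus $f_{v,\rho}-h_v$ is a sum of terms $\varphi_d(\cdots)-1$, each multiplied by an integer power series. By Lemma~\ref{lem:phi}, $\val(f_{v,\rho}-h_v)\geq(d-2)/2$.

In the polynomials $g_{v,\rho}$ of Lemma~\ref{lem:center}, the series $h_v$ cancels. As $q$ is odd, we get $\val(g_{v,\rho})\geq(d-2)/2$. By Lemma~\ref{lem:center} and \eqref{eq:val}, every coefficient of $W(r)-\overline W$ has $2$-adic valuation at least
\[
\sum_{v\in V}\frac{\deg(v)-2}{2}\ =\ |E|-|V|\ =\ b.
\]
Taking $r=0$ and $r=\delta_w$ and subtracting completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{lemma}\label{lem:cubic}
Let $k\geq2$. The least order of a cubic graph of treewidth greater than $k$ is $2b(k)$. It is attained by a connected graph that has a perfect matching.
\end{lemma}
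\begin{proof}
A cubic graph of treewidth greater than $k$ has a component of treewidth greater than $k$, and the excess of that component is half its order. So the order is at least $2b(k)$.

Conversely, take a connected graph of treewidth greater than $k$ and excess $b(k)$, with as few nodes as possible. Suppose it has a node of degree at most two. Delete this node, and if it had two non-adjacent neighbors, join them. The graph stays connected and its excess does not increase. Its treewidth stays above $k$, since the node can be restored with a bag of size at most $3\leq k+1$. This contradicts our choice, so all degrees are at least three.

While there is a node of degree at least four, replace it by two adjacent nodes, one taking two of its neighbors and the other taking the rest. This preserves the excess, and the old graph is a minor of the new one. We end with a connected cubic graph of order $2b(k)$ and treewidth greater than $k$.

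If this graph had a bridge, then deleting the bridge would leave two connected graphs with nonnegative excesses that sum to $b(k)-1$. One of them would have treewidth greater than $k$, contrary to the definition of $b(k)$. By Petersen's theorem, a bridgeless cubic graph has a perfect matching.
\end{proof}

In Lemma~\ref{lem:phi} with $d=3$, equality holds at the monomial $z_1^2z_2z_3$. We construct graphs in which only terms of this shape survive at the nodes of degree three.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $b=b(k)$. For $k\geq2$, take the cubic graph of Lemma~\ref{lem:cubic} and a perfect matching $R$ in it. Color one end of each edge of $R$ black and the other white. Subdivide every edge outside $R$, once if its ends have the same color and twice otherwise. Call the result $C$. For $k=1$, let $C$ be the $4$-cycle and $R=\emptyset$.

In both cases $C$ is connected and bipartite, has excess $b$, and satisfies $\tw(C)>k$. Moreover $|R|=b$, the edges of $R$ pair up the nodes of degree three, and every other edge has an end of degree two.

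We obtain $Z_r$ from $X_r$ by two modifications.
\begin{itemize}
\item Split every node $x$ above a node of degree three into two adjacent nodes $x'$ and $x''$. The node $x''$ keeps the edges above $R$, and $x'$ keeps the others.
\item If $q=3$, then for every node $v$ of degree two add a \emph{hub} that is adjacent to the three nodes above $v$. (\citet{dw} use a similar extra node in their gadgets.)
\end{itemize}
The graph $Z_r$ is bipartite: give the nodes $x'$ and the unsplit nodes the color of the node of $C$ below them, and give the nodes $x''$ and the hubs the opposite color. For $k\geq2$ it has at most $18\cdot2b+4\cdot4b=52b$ nodes, and for $k=1$ at most $16$.

A fibered bijection between graphs $X_r$ extends to the graphs $Z_r$, by acting on both halves of a split node and fixing the hubs. Adjacency of two nodes that are not hubs is determined by which halves they are, by the nodes of $C$ below them, and by equality and adjacency of the underlying nodes of $X_r$. Adjacency to a hub is determined by the node of $C$ below. Hence parts (b) and (d) of Lemma~\ref{lem:cfi} carry over. That is, $W(r):=\pmat(Z_r)$ depends only on $\sum_vr_v$, and the graphs $Z:=Z_0$ and $Z^\times:=Z_{\delta_w}$ satisfy $Z\eqk Z^\times$.

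Set all $y_e=1$. Counting as in the previous proof gives $W(r)=\langle(f_{v,r_v})_v\rangle$ for the polynomials $f_{v,\rho}$ described next. Put $\chi_{v,\rho}(c)=1-1/q$ if $\partial_vc=\rho$, and $\chi_{v,\rho}(c)=-1/q$ otherwise.

\emph{Nodes of degree two.} Let $I(v)=\{e_1,e_2\}$ and $L_c=z_{e_1,c_{e_1}}+z_{e_2,c_{e_2}}$. Exactly two of the $q$ nodes above $v$ are matched along edges above $e_1$ or $e_2$. With $c$ ranging over the solutions of $\partial_vc=\rho$, this gives
\[
f_{v,\rho}\ =\ \frac12\Big(\Big(\sum_cL_c\Big)^2-\sum_cL_c^2\Big).
\]
Each variable occurs in exactly one $L_c$. So only the mixed terms of $\sum_cL_c^2$ depend on $\rho$, and
\[
g_{v,\rho}\ =\ -\sum_{c\in\Z_q^{I(v)}}\chi_{v,\rho}(c)\,z_{e_1,c_{e_1}}z_{e_2,c_{e_2}}.
\]
It follows that every nonzero term of $\langle(g_{v,r_v})_v\rangle$ has $\sum_im_{e,i}=1$ for all $e\notin R$.

\emph{Nodes of degree three.} Let $I(v)=\{e_1,e_2,e_3\}$ with $e_1\in R$. Put $A_c=z_{e_1,c_{e_1}}z_{e_2,c_{e_2}}$ and $B_c=z_{e_1,c_{e_1}}z_{e_3,c_{e_3}}$. The two halves of a split node are either matched to each other or both matched elsewhere, so
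\[
f_{v,\rho}\ =\prod_{c:\ \partial_vc=\rho}(1+A_c+B_c).
\]
By the previous paragraph, only the part of degree one in the variables of $e_2$ and of degree one in the variables of $e_3$ matters. This part is
\[
\Big(\sum_cA_c\Big)\Big(\sum_cB_c\Big)-\sum_cA_cB_c.
\]
The first product does not depend on $\rho$, because any two coordinates of $c$ take each pair of values exactly once. The relevant part of $g_{v,\rho}$ is therefore
\[
-\sum_{c\in\Z_q^{I(v)}}\chi_{v,\rho}(c)\,z_{e_1,c_{e_1}}^2\,z_{e_2,c_{e_2}}\,z_{e_3,c_{e_3}}.
\]

So the exponent vectors $m$ that contribute to \eqref{eq:bracket} correspond to the vectors $a\in\Z_q^E$. The entry $m_{e,a_e}$ is $2$ for $e\in R$ and $1$ for $e\notin R$, and all other entries are $0$. In particular, $m!=2^b$. By Lemma~\ref{lem:center},
\[
W(r)-\overline W\ =\ (-1)^{|V|}\,2^b\sum_{a\in\Z_q^E}\ \prod_{v\in V}\chi_{v,r_v}(a|_{I(v)}).
\]
Let $N(r)$ be the number of solutions of $\partial a=r$. Apply Lemma~\ref{lem:center} once more, now to the indicator functions of the conditions $\partial_vc=\rho$. It shows that the last sum equals $N(r)-\overline N$. With Lemma~\ref{lem:cfi}(a) we conclude that
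\[
|W(0)-W(\delta_w)|\ =\ 2^b\,|N(0)-N(\delta_w)|\ =\ 2^b\,q^{\,b+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:split}}
\label{app:split}

We may assume that $r$ is as small as possible. Let $\bar u$ enumerate a deletion set of size $r$. A deletion set meets every path on three nodes, so branching on such paths shows that there are at most $3^r$ deletion sets of size $r$. The orbit of the tuple $\bar u$ under $\Aut(P)$ therefore has size $o=o_1o_2$, where $o_1\leq3^r$ and $o_2$ divides $r!$. In particular, $\ord(o)\leq3r$.

A connected graph of excess $b\geq0$ arises from a graph with a single cycle by adding $b$ edges, so its treewidth is at most $b+2$. Hence $b(k)\geq k-1$. Let $k=3r+s+1$, so that $b(k)\geq 3r+s$.

For $\bar v\in V(G)^r$, let $n(G,\bar v)$ be the number of subgraphs $J\subseteq G$ with $(J,\bar v)\cong(P,\bar u)$. Then
\[
o\cdot\Sub_P(G)\ =\ \sum_{\bar v}n(G,\bar v).
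\]
Let $G_{\bar v}$ be $G$ without the nodes of $\bar v$, where the label of every remaining node also records its labeled edges to $\bar v$. Suppose that the $(k+r)$WL test does not distinguish $G$ and $H$. Playing $r$ rounds of the bijective game gives a bijection $\bar v\mapsto\bar w$ such that $v_i\mapsto w_i$ is an isomorphism of induced subgraphs. The remaining $k+1$ pairs of pebbles show that $G_{\bar v}\eqk H_{\bar w}$.

Sort the subgraphs $J$ counted by $n(G,\bar v)$ according to their edges outside $\bar v$. These edges form a labeled matching $M$ in $G_{\bar v}$. To complete $M$ to $J$, one chooses the further nodes of $J$ and the edges of $J$ that meet $\bar v$. The number of completions depends only on the isomorphism type of $M$, the number of nodes of each label in $G_{\bar v}$, and the labeled graph induced on the tuple $\bar v$. Hence $n(G,\bar v)$ and $n(H,\bar w)$ are given by the same integer combination of counts of labeled matchings, evaluated in $G_{\bar v}$ and $H_{\bar w}$ respectively.

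By Theorem~\ref{thm:match}(a), these two numbers are congruent modulo $2^{3r+s}$. Summing over $\bar v$ and cancelling $o$ gives $\Sub_P(G)\equiv\Sub_P(H)\pmod{2^s}$. \qed

\end{document}
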